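# A short convergence proof for the Sylvester sweep refinement of invariant subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hüper and Van Dooren showed that suitably ordered Sylvester sweeps converge locally quadratically on the unipotent orbit of a block triangular matrix whose diagonal blocks have disjoint spectra. We derive this theorem from one matrix identity and one induction. The same induction covers the orthogonal sweeps on the orthogonal orbit, where the limit equals the given matrix up to a block diagonal orthogonal similarity.

*Keywords:* Non-symmetric eigenvalue problem; Invariant subspace; Sylvester equations; Jacobi-like methods; Local quadratic convergence

## 1. Convergence of Sylvester sweeps

A nearly block triangular matrix can be driven to block triangular form by visiting the blocks below the diagonal in turn and solving a small Sylvester equation for each. Hüper and Van Dooren [3] introduced this method. They proved that it converges locally quadratically if the diagonal blocks of the limit have disjoint spectra and every block is visited after those to its left and those below it. Their proof makes a similarity orbit into a manifold, obtains smoothness of a sweep from the implicit function theorem, follows the fill-in of the derivative through the sweep, shows by a separate recursion that a block triangular tangent vector vanishes, and ends with a Taylor estimate. The orthogonal version takes six more lemmas and another derivative computation. In this paper we follow the error in the *transformation* instead of the error in the *matrix*. To first order, each step simply deletes one block of this error. There is no fill-in to follow, no second recursion and no differential geometry. Section 2 fixes the notation. Section 3 proves the main theorem of [3], for all block sizes and all orderings allowed there. Section 4 deduces the orthogonal version from the same lemma, and Section 5 examines its limit. No result of [3] is used.

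## 2. Block triangular matrices and their orbits

All $(n\times n)$-matrices are real and are partitioned into blocks $Z_{ij}\in\mathbb R^{n_i\times n_j}$, $1\le i,j\le r$, with $r\geq 2$. We use the Frobenius norm $\|Z\|$, and $\operatorname{low}Z$ denotes the strictly lower block triangular part of $Z$. Let $\mathcal L_n$ be the group of matrices $I+N$ with $N=\operatorname{low}N$. The orbit of a matrix $A$ under this group is

$$M_{\mathcal L_n}:=\{LAL^{-1}\mid L\in\mathcal L_n\}. \tag{1}$$

**Assumption 2.1.** The matrix $A$ satisfies $\operatorname{low}A=0$, and no two of the blocks $A_{11},\dots,A_{rr}$ share an eigenvalue.

By Sylvester's theorem, a map $Z\mapsto ZE-FZ$ is invertible if the square matrices $E$ and $F$ have no common eigenvalue, see [1]. Hence there is a least $\kappa$ such that

$$\|Z\|\le\kappa\,\|ZA_{jj}-A_{ii}Z\|\qquad\text{for all } i>j \text{ and } Z\in\mathbb R^{n_i\times n_j}. \tag{2}$$

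Throughout, $O(t)$ stands for a quantity of norm at most $ct$, where $c$ depends only on $n$, $\|A\|$ and $\kappa$. "Small" means below a positive threshold depending only on these three numbers. A sweep has fewer than $n^2$ steps, so constants may be enlarged from one step of a sweep to the next.

## 3. The algorithm, main idea

If a matrix $Y$ satisfies $Y(I+N)=(I+N)A$, then

$$Y-A=NA-YN. \tag{3}$$

The algorithm sees only $Y$, but the proof is free to look at $N$. A step at position $(i,j)$ adds a correction $p$ to $N_{ij}$ and, to first order, changes no other block of $\operatorname{low}N$. We will read off from (3) that $p=-N_{ij}$ to first order, once the blocks of $N$ to the left of and below $N_{ij}$ have been removed.

Several ingredients have earlier sources. Equations like (3) are classical in the perturbation theory of invariant subspaces [7] and of the Schur form [4]. Ogita and Aishima [6] measure the error in the transformation when analyzing their refinement method for symmetric matrices. Mehl [5] proved local quadratic convergence of the entrywise non-symmetric Jacobi method for "northeast directed" sweeps, which are the scalar counterpart of the orderings below. Closest to our point of view is a remark of Bujanović, Kressner and Schröder [2, Section 2.1]. They solve the linearized Schur equation by successive substitution, and note that the possible orders of substitution are those of Mehl. Our Lemma 3.1 shows that a block sweep carries out such a substitution, up to second order terms.

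### 3.1. Description of a sweep

An ordering of the positions $(i,j)$, $i>j$, is called *admissible* if each $(i,j)$ comes after all $(i,k)$ with $k<j$ and after all $(k,j)$ with $k>i$. These are the orderings of [3, Corollary 3.1]. They include the orderings $\beta_{\rm row}$ and $\beta_{\rm col}$ of [3, Theorem 3.2].

**Algorithm 3.1** (Sylvester sweeps [3]). To obtain $X_{k+1}$ from $X_k$, set $Y:=X_k$ and do the following for each position $(i,j)$, in the chosen order.

- Solve for $p\in\mathbb R^{n_i\times n_j}$ the equation
$$pY_{jj}-Y_{ii}\,p+Y_{ij}=0. \tag{4}$$
- Let $P$ be the $(n\times n)$-matrix with $p$ in block $(i,j)$ and zeros elsewhere. Put $T:=I+P$ and replace $Y$ by $TYT^{-1}$.

The final $Y$ is $X_{k+1}$.

In the next lemma we allow any rule for $T$ such that, for small $p$,

$$T=I+O(\|p\|),\qquad \operatorname{low}T=P+O(\|p\|^2). \tag{5}$$

The choice $T=I+P$ is one such rule, and Section 4 will use another.

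### 3.2. Local convergence analysis

**Lemma 3.1.** *Let $A$ satisfy Assumption 2.1, let the ordering be admissible, and let (5) hold. Suppose that $XG=GA$, and put $\varepsilon:=\|X-A\|$ and $\nu:=\|G-I\|$. If $\varepsilon$ is small, then the sweep starting at $X$ is well defined, and the product $S$ of its transformations (last one leftmost) satisfies*

$$S=I+O(\varepsilon),\qquad \operatorname{low}(SG)=O(\varepsilon\nu).$$

*No bound on $\nu$ is required.*

**Proof.** Start with $Y=X$ and $I+N=G$. Whenever $Y$ is replaced by $TYT^{-1}$, replace $I+N$ by $T(I+N)$, that is, replace $N$ by

$$N^+=N+(T-I)+(T-I)N. \tag{6}$$

Then (3) holds at every stage, and at the end $I+N=SG$. At the start, (3) gives $\varepsilon\le(2\|A\|+\varepsilon)\nu$. Thus $\varepsilon=O(\nu)$, and every term $O(\varepsilon^2)$ is also $O(\varepsilon\nu)$.

Suppose that $Y=A+O(\varepsilon)$ and $N=O(\nu)$ before some step, as is the case before the first. The map $p\mapsto pY_{jj}-Y_{ii}p$ is within $O(\varepsilon)$ of the map in (2), and $Y_{ij}=O(\varepsilon)$. So (4) has a unique solution $p=O(\varepsilon)$, and $T=I+O(\varepsilon)$. Therefore $Y=A+O(\varepsilon)$ and $N=O(\nu)$ hold after the step as well. It follows that the sweep is well defined and $S=I+O(\varepsilon)$. Moreover, (4)–(6) give at every step

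$$pA_{jj}-A_{ii}\,p=-Y_{ij}+O(\varepsilon\nu), \tag{7}$$

$$\operatorname{low}N^+=\operatorname{low}N+P+O(\varepsilon\nu). \tag{8}$$

We show by induction that the blocks of $N$ at all positions already visited are $O(\varepsilon\nu)$. By (8), the step at $(i,j)$ preserves this for the earlier positions, so we only need $N_{ij}+p=O(\varepsilon\nu)$. Since $YN=AN+O(\varepsilon\nu)$ and $A$ is upper block triangular, the $(i,j)$ block of (3) reads

$$Y_{ij}=\sum_{k\le j}N_{ik}A_{kj}-\sum_{k\ge i}A_{ik}N_{kj}+O(\varepsilon\nu).$$

The ordering is admissible, so every block of $N$ in these sums other than $N_{ij}$ has already been visited. Hence $Y_{ij}=N_{ij}A_{jj}-A_{ii}N_{ij}+O(\varepsilon\nu)$. Inserting this into (7) yields

$$(N_{ij}+p)A_{jj}-A_{ii}(N_{ij}+p)=O(\varepsilon\nu),$$

and (2) completes the induction. □

We can now prove Theorem 3.2 and Corollary 3.1 of [3].

**Theorem 3.1.** *Let $A$ satisfy Assumption 2.1 and let the ordering be admissible. There are $\delta,C>0$, depending only on $n$, $\|A\|$ and $\kappa$, such that for every $X_0\in M_{\mathcal L_n}$ with $\|X_0-A\|\le\delta$, Algorithm 3.1 is well defined and*

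$$\|X_{k+1}-A\|\le C\|X_k-A\|^2\le\tfrac12\|X_k-A\|\qquad\text{for all }k\ge0 .$$

**Proof.** Write $X_0=LAL^{-1}$ with $L\in\mathcal L_n$, and apply Lemma 3.1 with $X=X_0$ and $G=L$. Because $SL\in\mathcal L_n$, we have

$$N:=SL-I=\operatorname{low}(SL)=O(\varepsilon\nu).$$

From $L-I=N-(S-I)-(S-I)(L-I)$ we get $\nu\le c\,(\varepsilon+\varepsilon\nu)$ for a constant $c$. Thus $\nu\le2c\varepsilon$ as soon as $c\varepsilon\le\frac12$. So $N=O(\varepsilon^2)$, and (3) gives

$$X_1-A=NA-X_1N=O(\varepsilon^2).$$

This is the first inequality for $k=0$, and the second follows on taking $C\delta\le\frac12$. Then $X_1\in M_{\mathcal L_n}$ again satisfies the hypothesis, and the argument repeats. □

For other orderings, quadratic convergence from one sweep to the next can fail [3]. The same proof shows how much of it remains.

**Corollary 3.1.** *Let $A$ satisfy Assumption 2.1 and let the ordering be arbitrary. If $X_0\in M_{\mathcal L_n}$ and $\|X_0-A\|$ is small, then Algorithm 3.1 converges to $A$, and $\|X_{k+r-1}-A\|=O(\|X_k-A\|^2)$.*

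**Proof.** Treat $r-1$ consecutive sweeps as a single run of steps. The bound $Y=A+O(\varepsilon)$ and Eqs. (7) and (8) hold throughout the run. The induction step of Lemma 3.1 at $(i,j)$ uses only blocks of $N$ whose row index exceeds their column index by more than $i-j$. Hence, by induction on $s$, all blocks $N_{ij}$ with $i-j\ge r-s$ are $O(\varepsilon\nu)$ from the end of the $s$th sweep on. For $s=r-1$ this is the conclusion of Lemma 3.1, and the proof of Theorem 3.1 applies to the run. □

## 4. Orthogonal sweeps

### 4.1. The algorithm

**Algorithm 4.1** (Orthogonal Sylvester sweeps [3]). Proceed as in Algorithm 3.1, but take for $T$ the orthogonal matrix $Q(p)$ that agrees with $I$ except for the four blocks

$$\begin{bmatrix}Q_{jj}&Q_{ji}\\ Q_{ij}&Q_{ii}\end{bmatrix}
=\begin{bmatrix}(I+p^\top p)^{-1/2}&-(I+p^\top p)^{-1/2}p^\top\\ (I+pp^\top)^{-1/2}p&(I+pp^\top)^{-1/2}\end{bmatrix}.$$

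Condition (5) holds, because for small $p$

$$Q(p)=I+P-P^\top+O(\|p\|^2). \tag{9}$$

### 4.2. Local convergence analysis

An element of $\mathcal L_n$ with zero lower part is the identity, whereas an orthogonal matrix with zero lower part is only block diagonal. This is the one new feature. Let $\mathcal D$ be the compact group of block diagonal orthogonal matrices, and put $d(G):=\min_{D\in\mathcal D}\|G-D\|$.

**Lemma 4.1.** *If $G$ is orthogonal, then $d(G)\le\sqrt{2r}\,\|\operatorname{low}G\|$.*

**Proof.** Cut $G$ after its $s$th block row and block column. The leading rows and the leading columns have the same norm. So the upper right part has the same norm as the lower left part, which is at most $\|\operatorname{low}G\|$. Summing over $s=1,\dots,r-1$, we see that the block diagonal part $\Delta$ of $G$ satisfies $\|G-\Delta\|^2\le r\|\operatorname{low}G\|^2$.

Take a blockwise singular value decomposition $\Delta=U\Sigma W^\top$ with $U,W\in\mathcal D$, and put $D:=UW^\top$. The singular values $\sigma_l$ lie in $[0,1]$, so

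$$\|\Delta-D\|^2=\sum_l(1-\sigma_l)^2\le\sum_l(1-\sigma_l^2)=\|G-\Delta\|^2 .$$

Thus $\|G-D\|^2=\|G-\Delta\|^2+\|\Delta-D\|^2\le2r\|\operatorname{low}G\|^2$. □

The next result is Theorem 4.2 of [3], with the limit made explicit. The starting points in [3] form a local submanifold of the orthogonal orbit of $A$. Here every point of that orbit near $A$ is allowed.

**Theorem 4.1.** *Let $A$ satisfy Assumption 2.1 and let the ordering be admissible. Let $X_0=G_0AG_0^\top$ with $G_0$ orthogonal and $\|X_0-A\|$ small. Then Algorithm 4.1 is well defined and converges to an upper block triangular matrix $B=D_*AD_*^\top$ with $D_*\in\mathcal D$. Moreover,*

$$\|X_{k+1}-B\|=O(\|X_k-B\|^2),\qquad \|B-A\|=O(\|X_0-A\|).$$

**Proof.** Write $X_k=G_kAG_k^\top$, where $G_{k+1}=S_kG_k$ and $S_k$ is the product of the transformations in the sweep starting at $X_k$. Put $d_k:=d(G_k)$, and for $D\in\mathcal D$ put

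$$e_k(D):=\|X_k-DAD^\top\|\le2\|A\|\,\|G_k-D\|.$$

The matrix $DAD^\top$ satisfies Assumption 2.1, with the same norm and the same $\kappa$ as $A$. Apply Lemma 3.1 to it with $X=X_k$ and $G=G_kD^\top$, and then apply Lemma 4.1. Whenever $e_k(D)$ is small, we obtain

$$\|G_{k+1}-G_k\|=O(e_k(D)),\qquad d_{k+1}=O\big(e_k(D)\,\|G_k-D\|\big). \tag{10}$$

Since $\|G_k-D\|\le2\sqrt n$, this also gives

$$d_k\le d_{k+1}+\|G_{k+1}-G_k\|=O(e_k(D)). \tag{11}$$

Taking $k=0$ and $D=I$ in (11) shows that $d_0=O(\|X_0-A\|)$ is small. If $d_k$ is small, then (10), with $D$ nearest to $G_k$, gives

$$\|G_{k+1}-G_k\|=O(d_k),\qquad d_{k+1}=O(d_k^2),$$

and in particular $d_{k+1}\le d_k/2$. By induction all sweeps are defined. Summing a geometric series, we find that $G_k$ converges to some $D_*\in\mathcal D$, with $\|G_k-D_*\|=O(d_k)$.

So $e_k:=e_k(D_*)=\|X_k-B\|$ is $O(d_k)$, and (11) gives $d_k=O(e_k)$. Therefore

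$$e_{k+1}=O(d_{k+1})=O(d_k^2)=O(e_k^2).$$

Finally, $\|B-A\|\le e_0+\|X_0-A\|=O(\|X_0-A\|)$. □

## 5. The limit of the orthogonal iteration

This section is not needed for the proofs above. It relates the limit $B$ in Theorem 4.1 to the matrix $A$, at which the analysis in [3] is carried out. If all blocks have size $1\times1$, then $\mathcal D$ is finite, so $B=A$ for $X_0$ sufficiently close to $A$.

For general block sizes, the starting points in [3] are those for which $G_0$ is a product of matrices $Q(p)$, one for each position, with small $p$. Put $\varepsilon:=\|X_0-A\|$. By (9), the largest of these $p$ is $O(\|\operatorname{low}G_0\|)$, and $\|\operatorname{low}G_0\|\le d_0=O(\varepsilon)$. So $G_1$ is a product of factors $Q(p)$ with $p=O(\varepsilon)$, and by (9) its diagonal blocks are $I+O(\varepsilon^2)$. Its other blocks have norm at most $d_1=O(\varepsilon^2)$. Hence

$$\|X_1-A\|=O(\|X_0-A\|^2),$$

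which is the estimate expressed by the vanishing derivative in [3].

Even for these starting points, $B$ cannot in general be replaced by $A$. Take $r=2$, $n_1=1$, $n_2=2$ and

$$A_{11}=0,\quad A_{12}=[\,1\;\;0\,],\quad A_{22}=\operatorname{diag}(1,-1),\quad G_0=Q(q),\quad q=t\,[\,1\;\;1\,]^\top,$$

with $t>0$ small. The matrix $Y=X_0$ annihilates $[\,1\;\;q^\top]^\top$, so $Y_{11}=-Y_{12}q$ and $Y_{21}=-Y_{22}q$. With $w:=p+q$, Eq. (4) becomes $Y_{22}w=-(Y_{12}q)\,p$. This gives $w=t^2[\,1\;\;{-1}\,]^\top+O(t^3)$. The $(2,2)$ block of $G_1=Q(p)Q(q)$ is therefore

$$I-pq^\top-\tfrac12pp^\top-\tfrac12qq^\top+O(t^4)
=I+\tfrac12(qw^\top-wq^\top)+O(t^4)
=I+t^3\begin{bmatrix}0&-1\\1&0\end{bmatrix}+O(t^4).$$

In the second sweep, the correction $p$ and the off-diagonal blocks of $G_1$ are $O(t^2)$, so this block changes only by $O(t^4)$. Also $\|G_2-D_*\|=O(d_2)=O(t^4)$. Consequently

$$B_{22}=A_{22}+2t^3\begin{bmatrix}0&1\\1&0\end{bmatrix}+O(t^4)\ne A_{22}.$$

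The invariant subspaces are unaffected, since $D_*$ only changes the orthonormal basis within each block.
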